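# On semidefinite representations of the Li–Terlaky large neighborhood for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Terlaky used the positive part of a matrix to define a large neighborhood $\mathcal N(\tau_1,\tau_2,\eta)$ of the central path. We ask whether, at a fixed duality gap, this neighborhood has a semidefinite lift, i.e., whether it is itself a projection of the feasible set of a semidefinite optimization problem.

Let $n$ be the order of the matrices and let $\tau_2\ge\tau_1/3$. We prove that every fixed-gap slice has a lift whose size is bounded in terms of $n$ and $\tau_2$. However, if $n>\eta^2+11$, there is a single problem for which the necessary size tends to infinity as $\tau_1\to0$ with $\eta$ and $\tau_2/\tau_1$ fixed. The cause is that the convex set of matrix pairs defining the neighborhood has no lift at all when $n>\eta^2+4$. For $n\le\eta^2$, one linear matrix inequality of order $2n$ describes it.

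We also show that the sum of the $k$ smallest eigenvalues of $(X^{1/2}SX^{1/2})^{1/2}$ is semidefinite representable exactly when $k=1$ or $k=n$. For $n\ge6$, the sum of all of them is, up to affine changes, the only trace function of $XS$ that is representable on all positive definite pairs.

**Keywords:** interior point methods, large neighborhood, semidefinite optimization, spectrahedral shadow, partial fidelity.

## 1 Introduction

Ai and Zhang [1] found a large neighborhood of the central path in which interior point methods attain the short-step iteration bound. Li and Terlaky [13] carried the construction over from linear complementarity problems to semidefinite optimization (SDO). Their neighborhood $\mathcal N(\tau_1,\tau_2,\eta)$ bounds the Frobenius norm of the positive part of $\tau_1\mu I-X^{1/2}SX^{1/2}$. The best step lengths in their algorithm solve an optimization problem over this neighborhood, which they regard as too expensive in general. This raises the question of what kind of constraint the neighborhood is.

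Three observations suggest that, once the gap is fixed, it should be an ordinary semidefinite constraint. The negative infinity neighborhood is given by one linear matrix inequality (LMI). In linear optimization, the Ai–Zhang neighborhood with $\tau_2\ge\tau_1/3$ needs only $O(n)$ small LMIs. Finally, a symmetric semidefinite representable condition on the eigenvalues of a single matrix is always representable [2, Section 4.2].

Here, however, the eigenvalues are those of a product of two variable matrices. Let $F_k(X,S)$ be the sum of the square roots of the $k$ smallest eigenvalues of $XS$. Uhlmann [19] proved that these *partial fidelities* are jointly concave. The fidelity $F_n$ has a well-known semidefinite representation [20], and Fawzi and Saunderson [9] represented several other jointly concave matrix functions.

On the negative side, Scheiderer [17] disproved the conjecture of Helton and Nie [12] that every convex semialgebraic set has a lift. Later counterexamples include sets of separable states [8], copositive cones [5] and certain hyperbolicity cones [15]. We know of no earlier published result of this kind for neighborhoods of the central path or for partial fidelities.

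In this paper we show that the answer has two sides. Assume $\tau_2\ge\tau_1/3$, which includes the range analyzed in [13]. Every fixed-gap slice of the neighborhood has a lift (Theorem 4.3). But no lift describes the defining condition independently of the problem data if $n>\eta^2+4$ (Theorem 5.7). Moreover, the lifts of the slices admit no size bound independent of $\tau_1$ if $n>\eta^2+11$ (Theorem 5.8).

The Frobenius norm is not the reason. Consider any closed condition on the spectrum of $XS$ that sees only how far the eigenvalues fall below a threshold. If it has a lift, then it is a condition on $\lambda_{\min}(XS)$ alone whenever four eigenvalues reach the threshold (Proposition 5.6). We also determine which partial fidelities have lifts and, for $n\ge6$, which trace functions of $XS$ do (Theorems 5.9 and 5.10).

The passage from lifts to sums of squares follows [11, 17]. We then make the sums of squares compatible with triangular scalings, by an argument modeled on Borel's fixed point theorem. For diagonal scalings, this parallels the criterion of Bodirsky, Kummer and Thom [5]. The obstruction is an explicit family of scalings along which a valid linear inequality becomes a polynomial of Motzkin's type.

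Section 2 fixes the setting, and Section 3 establishes convexity. Section 4 constructs lifts of the slices. Section 5 contains the non-representability results, and Section 6 lists what remains open.

### 1.1 Notations

- $\mathcal S^n,\ \mathcal S^n_+,\ \mathcal S^n_{++}$: the symmetric, positive semidefinite and positive definite matrices of order $n$.
- $\mathcal P^n$: the set $\mathcal S^n_{++}\times\mathcal S^n_{++}$.
- $M^+$: the positive part of a symmetric matrix or of a number.
- $\|\cdot\|$: the Euclidean norm of a vector or the Frobenius norm of a matrix.
- $e_i,\ E_{ij},\ \mathbf 1$: the unit vectors, the matrices $e_ie_j^T$, and the all-ones vector.

## 2 Semidefinite Optimization Problem and Lifts

Consider the primal-dual pair

$$\min\{\mathrm{Tr}(CX):\mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

We assume that the $A_i$ are linearly independent and that the set $\mathcal F^0$ of strictly feasible triples $(X,y,S)$ is nonempty. Then for each $\mu>0$ there is a strictly feasible point with $XS=\mu I$. Any two solutions of the linear equations satisfy

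$$\mathrm{Tr}((X-X')(S-S'))=0.\tag{2.1}$$

In particular, $\mathrm{Tr}(XS)$ is affine on the solution set of these equations.

A set $\mathcal K\subseteq\mathbb R^N$ has a *lift of size* $r$ if there is an affine subspace $\mathcal W\subseteq\mathbb R^N\times\mathcal S^r$ with

$$\mathcal K=\{z:(z,Y)\in\mathcal W\text{ for some }Y\succeq0\}.$$

Such a set is convex and semialgebraic. Affine images, preimages and sections do not increase the size. Under intersections, the sizes add at most.

## 3 Neighborhood

Let $0<\tau_2<\tau_1<1$, $\eta\ge1$ and $\beta=1-\tau_2/\tau_1$. The neighborhood $\mathcal N(\tau_1,\tau_2,\eta)$ of [13] consists of the points of $\mathcal F^0$ with

$$\lambda_{\min}(XS)\ge\tau_2\mu,\qquad\big\|[\tau_1\mu I-X^{1/2}SX^{1/2}]^+\big\|\le\eta(\tau_1-\tau_2)\mu,$$

where $\mu=\mathrm{Tr}(XS)/n$. Its *slice* $\mathcal N_\mu$ is the set of its pairs $(X,S)$ with a given value of $\mu$. By (2.1), the slice is an affine section of $\sqrt{\tau_1\mu}\;\mathcal C_n(\beta,\eta)$, where

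$$\mathcal C_n(\beta,\eta):=\big\{(X,S)\in\mathcal P^n:\lambda_{\min}(XS)\ge1-\beta,\ \|[I-X^{1/2}SX^{1/2}]^+\|\le\eta\beta\big\}.$$

If $n\le\eta^2$, the second condition is redundant [13, Proposition 3.6], and $\mathcal C_n(\beta,\eta)$ is described by

$$\begin{pmatrix}X&\sqrt{1-\beta}\,I\\ \sqrt{1-\beta}\,I&S\end{pmatrix}\succeq0.\tag{3.1}$$

For $(X,S)\in\mathcal P^n$, let $v(X,S)$ list the square roots $v_1\le\dots\le v_n$ of the eigenvalues of $XS$. Thus $F_k=v_1+\dots+v_k$. A nonsingular matrix $g$ acts by the *scaling*

$$g\cdot(X,S):=(gXg^T,\ g^{-T}Sg^{-1}),$$

which preserves $v$. Every pair has the form $g\cdot(V,V)$ with $V=\mathrm{diag}(v(X,S))$: if $X^{1/2}SX^{1/2}=QV^2Q^T$ with $Q$ orthogonal, take $g=X^{1/2}QV^{-1/2}$. This is the Nesterov–Todd scaling [14].

We begin with Uhlmann's variational formula [19]. We include a proof, because its identities are needed in Section 4. Put

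$$\mathcal M_k:=\{(U,W)\in\mathbb R^{n\times k}\times\mathbb R^{n\times k}:W^TU=I\},\qquad p_{X,S}(U,W):=\mathrm{Tr}(U^TXU)+\mathrm{Tr}(W^TSW).$$

**Lemma 3.1** *For $(X,S)\in\mathcal P^n$ we have $2F_k(X,S)=\min_{\mathcal M_k}p_{X,S}$. In particular, $F_k$ is concave.*

**Proof.** For $0\le j<n$, let $U_1,W_1$ be the first $j$ rows of $U,W$, and let $U_2,W_2$ be the remaining rows. Define

$$\phi_j(U,W):=\|U_2\|^2+\|W_2\|^2-2(k-j)^+.$$

Let $\Pi$ be the orthogonal projector onto $\ker U_1$. On $\mathcal M_k$ we have $W_2^TU_2\Pi=\Pi$, and hence

$$\phi_j=\|(U_2-W_2)\Pi\|^2+\|U_2(I-\Pi)\|^2+\|W_2(I-\Pi)\|^2+2\big(\operatorname{rank}\Pi-(k-j)^+\big)\ge0.\tag{3.2}$$

Write $(X,S)=g\cdot(V,V)$ and set $v_0=0$. The map $(U,W)\mapsto(g^TU,g^{-1}W)$ preserves $\mathcal M_k$, and summation by parts gives

$$p_{X,S}(U,W)-2F_k(X,S)=\sum_{j=0}^{n-1}(v_{j+1}-v_j)\,\phi_j(g^TU,g^{-1}W).\tag{3.3}$$

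All terms are nonnegative, and all vanish when $g^TU=g^{-1}W=(e_1,\dots,e_k)$. ■

For a permutation invariant set $D\subseteq\mathbb R^n_{++}$, let

$$\mathcal C(D):=\{(X,S)\in\mathcal P^n:v(X,S)\in D\}.$$

We call $D$ *admissible* if, in addition, it is convex and $D+\mathbb R^n_+\subseteq D$. The next statement follows from Lemma 3.1 by majorization. Its last part is a form of the symplectic Schur theorem; see Bhatia and Jain [3].

**Proposition 3.2** *The set $\mathcal C(D)$ is convex if and only if $D$ is admissible. In that case,*

$$\mathcal C(D)=\Big\{(X,S)\in\mathcal P^n:\ \exists\,w\in D,\ w_1\le\dots\le w_n,\ F_k(X,S)\ge\sum_{i\le k}w_i\ \text{ for all }k\Big\},\tag{3.4}$$

*and the diagonal of $(X+S)/2$ belongs to $D$ for every $(X,S)\in\mathcal C(D)$.*

**Proof.** Let $\mathcal C(D)$ be convex. Its section with $X=S$ diagonal shows that $D$ is convex. For $v\in D$, $V=\mathrm{diag}(v)$ and a diagonal $T\succ0$, both $(VT,VT^{-1})$ and $(VT^{-1},VT)$ lie in $\mathcal C(D)$. Their midpoint is $(V',V')$ with $V'=V(T+T^{-1})/2$. Every diagonal $V'\succeq V$ arises in this way, so $D$ is admissible.

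Conversely, let $D$ be admissible and $w\in D$. Suppose that, for each $k$, the sum of the $k$ smallest entries of a vector $u$ is at least that of $w$. We claim that $u\in D$. Otherwise, $u$ can be strictly separated from the convex hull of the permutations of $w$ plus $\mathbb R^n_+$, by some $a\ge0$. With arrows denoting sorted vectors, summation by parts gives the contradiction

$$a^Tu<\sum_i a_i^\downarrow w_i^\uparrow\le\sum_i a_i^\downarrow u_i^\uparrow\le a^Tu.$$

The claim yields (3.4), which is convex by Lemma 3.1. Finally, take $U=W$ with unit vectors as columns in Lemma 3.1. Then any $k$ diagonal entries of $(X+S)/2$ sum to at least $F_k(X,S)$, so the claim applies to the diagonal. ■

The set $\mathcal C_n(\beta,\eta)$ equals $\mathcal C(D)$ for

$$D=D_n(\beta,\eta):=\Big\{v:\ v_i\ge\sqrt{1-\beta}\ \text{ for all } i,\ \ \sum_i\big((1-v_i^2)^+\big)^2\le\eta^2\beta^2\Big\}.$$

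**Proposition 3.3** *If $\beta\le2/3$, i.e., $\tau_2\ge\tau_1/3$, then $D_n(\beta,\eta)$ is admissible and has a lift of size $O(n)$, uniformly in $\beta$ and $\eta$. Hence $\mathcal C_n(\beta,\eta)$ and all slices $\mathcal N_\mu$ are convex.*

**Proof.** A vector $v$ belongs to $D_n(\beta,\eta)$ exactly when $v\ge w$ for some $w\in[\sqrt{1-\beta},1]^n$ with $\sum(1-w_i^2)^2\le\eta^2\beta^2$. With $s_i=w_i-1/\sqrt3\ge0$, we have

$$(1-w_i^2)^2=\tfrac49-\tfrac{8}{3\sqrt3}s_i+\tfrac4{\sqrt3}s_i^3+s_i^4.$$

The epigraphs of $s^3$ and $s^4$ on $s\ge0$ are second-order cone representable [2, Section 3.3]. This gives the lift, and hence convexity. The other properties are clear. ■

Consequently, in the step length problem of [13], the acceptable steps that produce a given gap form a convex set. For diagonal $X$ and $S$, the conditions $X_{ii}S_{ii}\ge w_i^2$, $w\in D_n(\beta,\eta)$, give a lift of size $O(n)$.

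## 4 Construction of Lifts

By (3.4), it suffices to represent the partial fidelities on bounded sets. The squares in (3.2) are not polynomials, since $\Pi$ has a denominator. We first remove this denominator on a ball. The argument is in the spirit of the positivity certificates for polynomials with zeros in [6].

**Lemma 4.1** *For every $j$ and every $R\ge2k$ there are sums of squares of polynomials $\sigma_0,\sigma_1$ such that*

$$\phi_j=\sigma_0+\sigma_1\,(R-\|U\|^2-\|W\|^2)\quad\text{on }\mathcal M_k.$$

**Proof.** Let $\mathcal Q$ be the set of functions on $\mathcal M_k$ of this form. It is closed under sums and products. By Theorem A.2, it contains every polynomial that is positive on

$$K:=\{(U,W)\in\mathcal M_k:\|U\|^2+\|W\|^2\le R\}.$$

For $j\ge k$ there is nothing to prove, and $\phi_0=\|U-W\|^2$. So let $0<j<k$ and write $\phi=\phi_j$. Put

$$E=U_2-W_2,\qquad N=I_j-U_1W_1^T,\qquad B=W_2U_1^T,\qquad B'=U_2W_1^T.$$

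Let $\theta$ be the vector of all entries of these four matrices, and let $u=\|\theta\|^2$. From $W_1^TU_1+W_2^TU_2=I$ we get $NU_1=B^TU_2$, and therefore $N-N^2=B^TB'$. Thus

$$\phi=\|E\|^2+2\,\mathrm{Tr}(N)=\|E\|^2+2\,\mathrm{Tr}(N^2)+2\,\mathrm{Tr}(B^TB').$$

It follows that $\phi+2u\in\mathcal Q$, and that $u=0$ implies $\phi=0$.

Let $\delta=\det(U_1U_1^T)$. Where $\delta=0$, identity (3.2) gives $\phi>0$, and so $u>0$. Where $\delta\ne0$, put $U_1^\dagger=U_1^T(U_1U_1^T)^{-1}$, so that $I-\Pi=U_1^\dagger U_1$. At these points $\phi=\sum\|Z_i\|^2$, with

$$Z_1=E\Pi,\qquad Z_2=U_2(I-\Pi),\qquad Z_3=W_2(I-\Pi).$$

Moreover,

$$E=Z_1+Z_2-Z_3,\qquad B=Z_3U_1^T,\qquad N=B^TU_2U_1^\dagger,\qquad B'=(I-U_2W_2^T)Z_2U_1^\dagger.$$

Let $\zeta$ be the polynomial vector of entries of $\delta Z_1,\delta Z_2,\delta Z_3$. Where $\delta\neq0$, we then have $\|\zeta\|^2=\delta^2\phi$ and $\delta^2\theta=M\zeta$ for a polynomial matrix $M$.

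Set $\alpha=1+\|M\|^2$. By Lagrange's identity, $\sigma:=\delta^2(\alpha\|\zeta\|^2-\|M\zeta\|^2)$ is a sum of squares. On all of $\mathcal M_k$ it equals $\alpha\delta^4\phi-\delta^6u$. Hence

$$\omega\phi=\sigma+\chi u,\qquad\text{where }\ \omega:=\alpha\delta^4+u,\quad\chi:=\delta^6+\phi.$$

Both $\omega$ and $\chi$ are positive on $\mathcal M_k$.

Choose $c>\max_K\omega$, and define the polynomials $\varepsilon=(1-\omega/c)^{2L}$ and $q=(1-\varepsilon)/\omega$. As $L\to\infty$, we have $\varepsilon\to0$ and $q\to1/\omega$ uniformly on $K$. For large $L$, both $q$ and $q\chi-2\varepsilon$ are therefore positive on $K$, and

$$\phi=q\omega\phi+\varepsilon\phi=q\sigma+(q\chi-2\varepsilon)u+\varepsilon(\phi+2u)\in\mathcal Q.\qquad■$$

For $\rho\ge1$, let $\mathcal B_\rho:=\{(X,S):\rho^{-1}I\preceq X,S\preceq\rho I\}$. The finitely many certificates of Lemma 4.1 serve all points of $\mathcal B_\rho$ at once.

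**Proposition 4.2** *For all $k$ and $\rho$, the set $\{(X,S,t):(X,S)\in\mathcal B_\rho,\ t\le F_k(X,S)\}$ has a lift.*

**Proof.** Let $d$ bound the degrees of the sums of squares in Lemma 4.1 for $R=2k\rho^4$ and all $j$. Put $b=2k\rho^2-\|U\|^2-\|W\|^2$. We claim that, for $(X,S)\in\mathcal B_\rho$, the inequality $t\le F_k(X,S)$ holds if and only if

$$p_{X,S}-2t=\sigma_0+\sigma_1b\quad\text{on }\mathcal M_k\tag{4.1}$$

for some sums of squares $\sigma_0,\sigma_1$ of degree at most $d+2$. Condition (4.1) is a system of linear equations in $X,S,t$ and two positive semidefinite Gram matrices. So the claim gives a lift.

Write $(X,S)=g\cdot(V,V)$. Since $V\succeq\rho^{-1}I$, the operator norms of $g$ and $g^{-1}$ are at most $\rho$. Thus $b\ge0$ at the minimizer found in Lemma 3.1. Evaluating (4.1) there gives $t\le F_k(X,S)$.

Conversely, $R-\|g^TU\|^2-\|g^{-1}W\|^2$ equals $\rho^2b$ plus a positive semidefinite quadratic form. Substituting Lemma 4.1 into (3.3) therefore gives (4.1) whenever $t\le F_k(X,S)$. ■

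We can now give the positive half of the answer.

**Theorem 4.3** *Let $\tau_2\ge\tau_1/3$. Every slice $\mathcal N_\mu$ of every strictly feasible primal-dual pair of order $n$ has a lift whose size is bounded by a function of $n$ and $\tau_2$.*

**Proof.** After a scaling and a division by $\sqrt\mu$, we may assume that $\mu=1$ and that $(I,I)$ is feasible. By (2.1), every point of the slice satisfies $\mathrm{Tr}(X)+\mathrm{Tr}(S)=2n$. Also $X\succeq\tau_2S^{-1}$ and $S\succeq\tau_2X^{-1}$. Hence the slice lies in $\mathcal B_\rho$ with $\rho=2n/\tau_2$, and it is an affine section of $\mathcal B_\rho\cap\mathcal C(\sqrt{\tau_1}\,D_n(\beta,\eta))$. Now combine (3.4) with Propositions 3.3 and 4.2. ■

## 5 Non-Representability Analysis

By Section 4, an obstruction cannot be visible on any fixed set $\mathcal B_\rho$. We find one by following unbounded families of scalings. The facts collected in Theorem A.1 are used throughout.

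### 5.1 Scaling Procedure

An affine function that is nonnegative on a semialgebraic set $\mathcal K$ is called *valid*. A *certificate space* of $\mathcal K$ is a finite-dimensional space $\mathcal V$ of semialgebraic functions on $\mathcal K$ such that every valid function is, on $\mathcal K$, a sum of squares of elements of $\mathcal V$. A semialgebraic family $\mathcal K_t\subseteq\mathcal K$ *exhausts* $\mathcal K$ if each point of $\mathcal K$ lies in $\mathcal K_t$ for all large $t$.

The first lemma shows that certificates survive limits.

**Lemma 5.1** *Let $\mathcal K_t$ exhaust $\mathcal K$, and let $f:(0,\infty)\times\mathcal K\to\mathbb R^d$ be semialgebraic. Suppose that for each valid $\ell$ and all large $t$ there is a matrix $M$ with $\ell=\|Mf(t,\cdot)\|^2$ on $\mathcal K_t$. Let $\mathcal V_\infty$ consist of all everywhere finite pointwise limits*

$$h(z)=\lim_{t\to\infty}c(t)^Tf(t,z)$$

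*with $c$ semialgebraic. Then $\mathcal V_\infty$ is a certificate space of $\mathcal K$.*

**Proof.** Clearly $\mathcal V_\infty$ is a vector space of semialgebraic functions. For $h_0,\dots,h_d\in\mathcal V_\infty$ and any points $z_0,\dots,z_d$, the matrix $(h_i(z_j))$ is a limit of matrices of rank at most $d$. Hence $\dim\mathcal V_\infty\le d$.

Given $\ell$, we may take $M=M(t)$ of order $d$ and semialgebraic in $t$. For each $z$, the components of $M(t)f(t,z)$ are semialgebraic in $t$ and eventually bounded by $\sqrt{\ell(z)}$. So they converge. The limits belong to $\mathcal V_\infty$, and their squares sum to $\ell$. ■

**Lemma 5.2** *Let $\mathcal K_t$ exhaust a nonempty set $\mathcal K$. If, for some $r$, the set $\mathcal K_t$ has a lift of size $r$ for arbitrarily large $t$, then $\mathcal K$ has a certificate space. In particular, every nonempty set with a lift has one.*

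**Proof.** The statement that $\mathcal W\subseteq\mathbb R^N\times\mathcal S^r$ is a lift of $\mathcal K_t$ is semialgebraic in $t$ and in finitely many coefficients describing $\mathcal W$. So such a lift $\mathcal W_t$ exists for all large $t$, and it can be chosen semialgebraically. Choose also a semialgebraic $Y(t,z)\succeq0$ with $(z,Y(t,z))\in\mathcal W_t$ for $z\in\mathcal K_t$, and put $Y=0$ elsewhere.

Fix a large $t$ and a valid $\ell$. Restrict the lift to the smallest face of $\mathcal S^r_+$ that contains all its feasible matrices. Then Slater's condition holds. Conic duality gives $Z\succeq0$ and $c\ge0$ with

$$\ell(z)=c+\mathrm{Tr}(ZY(t,z))=c+\|Z^{1/2}Y(t,z)^{1/2}\|^2\quad\text{on }\mathcal K_t.$$

Apply Lemma 5.1 with $f$ consisting of $1$ and the entries of $Y^{1/2}$. ■

Let $\mathcal T$ be the group of upper triangular matrices with positive diagonal. We now apply Lemma 5.1 along its one-parameter subgroups.

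**Lemma 5.3** *Let $\mathcal K\subseteq\mathcal S^n\times\mathcal S^n$ be invariant under all scalings. If $\mathcal K$ has a certificate space, then it has one that is invariant under $\mathcal T$.*

**Proof.** List the groups $I+tE_{ij}$, $t\in\mathbb R$, $i<j$, in order of decreasing $j-i$. Follow them by the groups $I+(t-1)E_{ii}$, $t>0$. Each initial part of this list generates a normal subgroup of $\mathcal T$, and the whole list generates $\mathcal T$.

Suppose that a certificate space, with basis $f=(f_1,\dots,f_d)^T$, is invariant under the subgroup $\Gamma$ generated by an initial part. Let $\gamma(t)$ be the next group, and put $f(t,z)=f(\gamma(t)\cdot z)$. If $\ell$ is valid, then so is $z\mapsto\ell(\gamma(t)^{-1}\cdot z)$. Hence Lemma 5.1 applies with $\mathcal K_t=\mathcal K$ and gives a certificate space $\mathcal V_\infty$.

This space is invariant under each $\gamma(s)$, since composing with $\gamma(s)$ only replaces $t$ by $t+s$ or $ts$. For $g\in\Gamma$, we have $\gamma(t)g\gamma(t)^{-1}\in\Gamma$. Therefore $f(t,g\cdot z)=R(t)f(t,z)$ for a unique matrix $R(t)$, which is semialgebraic in $t$. Thus $\mathcal V_\infty$ is also invariant under $\Gamma$. Induction along the list finishes the proof. ■

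Invariance forces the certificates to have a very simple form.

**Lemma 5.4** *Let $\mathcal K$ be invariant under all scalings and have a certificate space. Let $z\in\mathcal K$, and let $\ell$ be valid. Then*

$$\ell(g\cdot z)=\|H(g)\|^2\quad\text{for all }g\in\mathcal T,$$

*where, for $g=\mathrm{diag}(t_1,\dots,t_n)\,u$ with $u$ unit upper triangular, the components of $H(g)$ are polynomials in the entries of $u$, the $\log t_i$, and real powers of the $t_i$.*

**Proof.** Let $f$ be a basis of the space from Lemma 5.3. Then $f(g\cdot z)=\varrho(g)f(z)$ for a semialgebraic matrix representation $\varrho$ of $\mathcal T$. If $\ell=\|Mf\|^2$, take $H(g)=M\varrho(g)f(z)$.

On each listed one-parameter group, $\varrho$ is continuous somewhere, and hence everywhere. So it equals $\exp(tJ)$ in the additive case and $\exp(J\log t)$ in the multiplicative case. For an eigenvalue $\lambda$ of $J$, the function $e^{\lambda t}$, respectively $t^\lambda$, has semialgebraic real and imaginary parts. This forces $\lambda=0$, respectively $\lambda\in\mathbb R$.

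Thus the entries of $\varrho$ are polynomials in $t$, respectively in $\log t$ and real powers of $t$. Finally, $u$ is the product of the matrices $I+u_{ij}E_{ij}$, taken in order of decreasing $j$. ■

### 5.2 Technical Results

The next proposition is the core of the paper. It restricts the supporting hyperplanes of every admissible set $D$ for which $\mathcal C(D)$ has a lift.

**Proposition 5.5** *Let $n\ge6$, let $D$ be admissible, and let $\mathcal C(D)$ have a certificate space. Let $v\in D$, with entries in any order, and let $a\ge0$ satisfy $a^Tw\ge a^Tv$ for all $w\in D$. Suppose that the last four entries of $v$ equal $v_*$ and the last four entries of $a$ equal $a_*$. Then, for distinct $i,j\le n-4$,*

$$a_j(v_j-v_i)\le a_*(v_i+v_j+2v_*),\tag{5.1}$$

$$v_j(a_j-a_i)\le v_*(a_i+a_j+2a_*).\tag{5.2}$$

**Proof.** Put $A=\mathrm{diag}(a)$ and $V=\mathrm{diag}(v)$. By Proposition 3.2, the function $\ell(X,S)=\mathrm{Tr}(A(X+S))-2a^Tv$ is valid. Pass to the orthonormal basis that begins with

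$$\frac{e_j+e_n}{\sqrt2},\quad e_{n-1},\quad e_i,\quad e_{n-2},\quad e_{n-3},\quad\frac{e_j-e_n}{\sqrt2}$$

and continues with the unused unit vectors. This change of basis is a scaling.

Let $\bar a=(a_j+a_*)/2$ and $\bar v=(v_j+v_*)/2$. The first six diagonal entries of $A$ and $V$ are now

$$(\bar a,a_*,a_i,a_*,a_*,\bar a)\qquad\text{and}\qquad(\bar v,v_*,v_i,v_*,v_*,\bar v).$$

The only off-diagonal entries are in positions $(1,6)$ and $(6,1)$. The matrix $AV$ is symmetric, with $2(AV)_{16}=a_jv_j-a_*v_*$.

Consider the following matrices, extended by an identity block. Direct multiplication shows that they are inverse to each other:

$$g=\begin{pmatrix}1&x&sx&0&0&0\\0&1&s&s&s^2&0\\0&0&1&0&s&0\\0&0&0&1&s&sy\\0&0&0&0&1&y\\0&0&0&0&0&1\end{pmatrix},\qquad g^{-1}=\begin{pmatrix}1&-x&0&sx&0&-s^2xy\\0&1&-s&-s&s^2&0\\0&0&1&0&-s&sy\\0&0&0&1&-s&0\\0&0&0&0&1&-y\\0&0&0&0&0&1\end{pmatrix}.$$

Write $g=I+P$ and $g^{-1}=I+Q$. The first columns and the sixth rows of $P$ and $Q$ vanish, so

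$$\begin{aligned}\ell(g\cdot(V,V))&=\mathrm{Tr}(APVP^T)+\mathrm{Tr}(VQAQ^T)+2\,\mathrm{Tr}(AV(P+Q))\\&=\sum_{k,l}\big(A_{kk}V_{ll}P_{kl}^2+V_{kk}A_{ll}Q_{kl}^2\big)-(a_jv_j-a_*v_*)s^2xy.\end{aligned}$$

With $\kappa=\bar av_i+a_*\bar v$ and suitable constants $c_1,c_2,c_3$, this is

$$c_1s^2+c_2s^4+(c_3+\kappa s^2)(x^2+y^2)-(a_jv_j-a_*v_*)s^2xy+\bar a\bar v\,s^4x^2y^2.\tag{5.3}$$

By Lemma 5.4, the polynomial (5.3) equals $\|H\|^2$ for a polynomial vector $H(s,x,y)$. This vector has degree at most one in each of $x$ and $y$, so

$$H=H_0(s)+xH_1(s)+yH_2(s)+xyH_3(s).$$

We compare coefficients in $x$ and $y$.

- From $\|H_0\|^2=c_1s^2+c_2s^4$, the vector $H_0$ is divisible by $s$.
- From $\|H_3\|^2=\bar a\bar vs^4$, the vector $H_3$ is divisible by $s^2$.
- From $\|H_1\|^2=\|H_2\|^2=c_3+\kappa s^2$, the vectors $H_1,H_2$ are affine in $s$. Their slopes $h_1,h_2$ have norm $\sqrt\kappa$.

The coefficient of $xy$ gives

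$$2H_1^TH_2+2H_0^TH_3=-(a_jv_j-a_*v_*)s^2.$$

Since $H_0^TH_3$ is divisible by $s^3$, we obtain $a_jv_j-a_*v_*=-2h_1^Th_2\le2\kappa$. This is (5.1). Using $g^{-1}$ in place of $g$ exchanges the roles of $A$ and $V$, and gives (5.2). ■

Call $D$ *one-sided* if $v\in D$ is equivalent to $\min(v,\mathbf 1)\in D$, with the minimum taken entrywise. This means that membership in $\mathcal C(D)$ depends only on the eigenvalues of $[I-X^{1/2}SX^{1/2}]^+$.

**Proposition 5.6** *Let $n\ge6$, and let $D$ be admissible, one-sided and closed in $\mathbb R^n_{++}$. Put*

$$D'=\{w\in\mathbb R^{n-4}_{++}:(w,1,1,1,1)\in D\}.$$

*If $\mathcal C(D)$ has a certificate space, then $w\in D'$ is equivalent to $(\min_iw_i)\mathbf 1\in D'$.*

**Proof.** One implication follows from admissibility. For the other, suppose that $w\in D'$, that $w_1=\min_iw_i$, and that $w_1\mathbf 1\notin D'$. For small $\epsilon>0$, consider

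$$w^0=(w_1+\epsilon,\ w_1+2\epsilon,\dots,w_1+2\epsilon),\qquad w^1=(w_1+\epsilon,\ w_2+2\epsilon,\dots,w_{n-4}+2\epsilon).$$

Then $w^0\notin D'$, while $w^1$ is interior to $D'$. The segment between them contains a boundary point $\bar w\in D'$, and $\bar w_j>\bar w_1$ for all $j\ge2$.

Let $a'\ne0$ be an inner normal of $D'$ at $\bar w$. Then $a'\ge0$ and $a'^T(w^1-\bar w)>0$. Since $w^1_1=\bar w_1$, we have $a'_j>0$ for some $j\ge2$.

By one-sidedness and admissibility, the first $n-4$ entries of any point of $D$ form a point of $D'$. Hence Proposition 5.5 applies to $v=(\bar w,1,1,1,1)$ and $a=(a',0,0,0,0)$. Inequality (5.1) gives $a'_j(\bar w_j-\bar w_1)\le0$, a contradiction. ■

### 5.3 Main Results

We first consider the condition that defines the neighborhood.

**Theorem 5.7** *Let $0<\beta<1$, $\eta\ge1$ and $n>\eta^2+4$. Then $\mathcal C_n(\beta,\eta)$ has no lift of any size. If $\beta\le2/3$, this convex set does not even have a certificate space.*

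**Proof.** The set $D=D_n(\beta,\eta)$ is closed and one-sided, and $n\ge6$. Since $\eta\ge1$, the set $D'$ contains $(\sqrt{1-\beta},1,\dots,1)$. Since $n-4>\eta^2$, it does not contain $\sqrt{1-\beta}\,\mathbf 1$. By Proposition 5.6, if $D$ is admissible, then $\mathcal C(D)$ has no certificate space. Together with Proposition 3.3, this proves the second assertion.

A lift would make $D$ admissible by Proposition 3.2, and would provide a certificate space by Lemma 5.2. This proves the first assertion. ■

The same proof excludes a lift when the Frobenius norm is replaced by the Schatten $p$-norm, $1\le p<\infty$, and $n>\eta^p+4$. For $p=\infty$ we recover the LMI (3.1).

Next we show that the obstruction is present in the slices of one fixed problem.

**Theorem 5.8** *Fix $0<\beta\le2/3$, $\eta\ge1$ and $n>\eta^2+11$. There is a strictly feasible primal-dual pair of order $n$ such that the smallest size of a lift of the slice $\mathcal N_1$ of $\mathcal N(\tau_1,(1-\beta)\tau_1,\eta)$ tends to infinity as $\tau_1\to0$.*

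**Proof.** Partition $X$ into blocks of orders $6$, $6$ and $n-12$, and consider

$$\min\{\mathrm{Tr}(X_{22})+\mathrm{Tr}(X_{33}):\ X_{11}+X_{22}=I,\ X\succeq0\}.$$

The dual slack matrices are $\mathrm{diag}(S_{11},\,I+S_{11},\,I)$ with $S_{11}\in\mathcal S^6_+$. Both problems are strictly feasible.

Put $j=\lfloor\eta^2\rfloor-1$ and $\hat\eta=\sqrt{\eta^2-j}$. Then $1\le\hat\eta^2<2$ and $n-12-j\ge1$. Write $\tau_1=t^{-2}$ with $t>1$. Let $\mathcal K_t$ be the set of pairs $(\hat X,\hat S)$ of order six such that, for some $\xi$, the pair

$$X=\mathrm{diag}(\hat X/t,\ I-\hat X/t,\ \tau_2I_j,\ \xi I_{n-12-j}),\qquad S=\mathrm{diag}(\hat S/t,\ I+\hat S/t,\ I_{n-12})$$

belongs to $\mathcal N_1$. This is a semialgebraic family. A lift of $\mathcal N_1$ gives a lift of $\mathcal K_t$ of the same size.

The $j$ eigenvalues $\tau_2$ of $XS$ contribute $j(\tau_1-\tau_2)^2$ to the squared norm of the positive part. Hence $\mathcal K_t\subseteq\mathcal C_6(\beta,\hat\eta)$.

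Conversely, fix $(\hat X,\hat S)\in\mathcal C_6(\beta,\hat\eta)$, and determine $\xi$ from $\mathrm{Tr}(XS)=n$. As $t\to\infty$, the second blocks of $X$ and $S$ tend to $I$, and $\xi\to(n-6)/(n-12-j)$. The corresponding eigenvalues of $XS$ eventually exceed $\tau_1$. So $\mathcal K_t$ exhausts $\mathcal C_6(\beta,\hat\eta)$.

If the sizes did not tend to infinity, Lemma 5.2 would give a certificate space of $\mathcal C_6(\beta,\hat\eta)$. Since $6>\hat\eta^2+4$, this contradicts Theorem 5.7. ■

We turn to the partial fidelities. Recall from [20, Section 3.2] that

$$F_n(X,S)=\max\Big\{\mathrm{Tr}(Z):\begin{pmatrix}X&Z\\Z^T&S\end{pmatrix}\succeq0\Big\}.\tag{5.4}$$

Also, $X\succ0$ holds exactly when $\left(\begin{smallmatrix}X&I\\I&Y\end{smallmatrix}\right)\succeq0$ for some $Y$, so $\mathcal P^n$ has a lift. By using the diagonal scalings as well, we obtain an obstruction already for $n=3$.

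**Theorem 5.9** *The convex set $\{(X,S)\in\mathcal P^n:F_k(X,S)\ge1\}$ has a lift if and only if $k=1$ or $k=n$. The same holds for the hypograph of $F_k$ on $\mathcal P^n$.*

**Proof.** For $k=n$, use (5.4). For $k=1$, we have $t\le F_1(X,S)$ exactly when $\left(\begin{smallmatrix}X&sI\\sI&S\end{smallmatrix}\right)\succeq0$ for some $s\ge t$.

Let $1<k<n$, and suppose that $\{F_k\ge1\}$ has a lift. By homogeneity and Lemma A.3, so does the closure $\mathcal K$ of $\{F_k\ge2\}$. This set is invariant under scalings. It contains $(V,V)$ with $V=\mathrm{diag}(0_{k-1},2I_{n-k+1})$. By Lemma 3.1, the function $\ell=\mathrm{Tr}(A(X+S))-4$ with $A=\mathrm{diag}(I_k,0)$ is valid.

Use the basis that begins with $(e_k+e_{k-1})/\sqrt2$, $e_{k+1}$, $(e_k-e_{k-1})/\sqrt2$ and continues with the unused unit vectors. The leading blocks of $A$ and $V$, and the scaling that we apply to them, are

$$A=\begin{pmatrix}1&0&0\\0&0&0\\0&0&1\end{pmatrix},\qquad V=\begin{pmatrix}1&0&1\\0&2&0\\1&0&1\end{pmatrix},\qquad g=\begin{pmatrix}1/p&x&p-1/p\\0&1&qy\\0&0&q\end{pmatrix},$$

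where $p,q>0$. The other blocks contribute nothing to $\ell$. The first and third columns of $g^{-1}$ are $(p,0,0)^T$ and $(pxy+(1-p^2)/q,\,-y,\,1/q)^T$. With $r=(2-p^2)/q$, we get

$$\begin{aligned}\ell(g\cdot(V,V))&=2p^2+q^2+(pxy+r)^2+2x^2+2y^2-4\\&=(q-r)^2+2x^2+2y^2+2pr\,xy+p^2x^2y^2.\end{aligned}$$

By Lemma 5.4, this equals $\|H_0+xH_1+yH_2+xyH_3\|^2$, where the $H_i$ are polynomials in $\log p$, $\log q$ and real powers of $p$ and $q$. Comparing coefficients gives

$$\|H_0\|^2=(q-r)^2,\qquad\|H_1\|^2=\|H_2\|^2=2,\qquad H_1^TH_2+H_0^TH_3=pr.$$

A linear combination of functions $t^\lambda(\log t)^i$ that is bounded on $(0,\infty)$ is constant. Hence $H_1$ and $H_2$ are constant. On the arc $p^2+q^2=2$ we have $r=q$ and $H_0=0$. So $pq=H_1^TH_2$ would be constant on this arc, which is false.

The set $\{F_k\ge1\}$ is a section of the hypograph, so the hypograph has no lift either. ■

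Finally, Proposition 5.5 settles the case of proximity measures that are sums over the eigenvalues. These include the barrier terms $\sum v_i^{-q}$ of self-regular proximities [16], such as $\mathrm{Tr}(X^{-1}S^{-1})$.

**Theorem 5.10** *Let $n\ge6$ and $\psi:(0,\infty)\to\mathbb R$. The epigraph of $\sum_i\psi(v_i(X,S))$ on $\mathcal P^n$ has a lift if and only if $\psi(t)=\gamma-\alpha t$ with $\alpha\ge0$.*

**Proof.** Sufficiency follows from (5.4). Suppose that the epigraph has a lift. Its section with $X=S$ a multiple of $I$ shows that $\psi$ is convex and semialgebraic. Each sublevel set is a set $\mathcal C(D)$ with a lift. Thus each such $D$ is admissible, and $\psi$ is nonincreasing.

Let $-a(t)$ be the right derivative of $\psi$. For every $v\in\mathbb R^n_{++}$, the vector with entries $a(v_i)$ supports the sublevel set $D$ passing through $v$. Hence (5.1) and (5.2) hold for all $v_i,v_j,v_*>0$, with $a_i=a(v_i)$, $a_j=a(v_j)$ and $a_*=a(v_*)$.

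Taking $(v_i,v_j,v_*)=(t/2,t,1)$ in (5.1) gives $ta(t)\le(3t+4)\,a(1)$. So $\psi(t)=O(\log(1/t))$ as $t\to0$. Being semialgebraic, $\psi$ then has a finite limit at $0$. Consequently,

$$0\le ta(t)\le2(\psi(t/2)-\psi(t))\to0\quad\text{as }t\to0.$$

Letting $v_*\to0$ in (5.2) gives $a(v_j)\le a(v_i)$ for all $v_i,v_j>0$. Thus $a$ is constant. ■

## 6 Conclusions and Further Works

For $\tau_2\ge\tau_1/3$, the Li–Terlaky neighborhood is convex at each fixed gap, and each slice has a semidefinite lift. Unless $\eta^2$ is close to $n$ or larger, however, it has no exact semidefinite description that is independent of the problem data. In this respect it differs both from its counterpart in linear optimization and from the negative infinity neighborhood. These results concern exact descriptions, and they do not affect the iteration bounds of [13].

Three questions remain open. We have not decided whether $\mathcal C_n(\beta,\eta)$ has a lift in the range $\eta^2<n\le\eta^2+4$. Theorem 5.8 gives no rate of growth. Finally, we do not know whether the size in Theorem 4.3 can be made polynomial in $n$ for fixed parameters.

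## APPENDIX

## A Some Facts from Real Algebraic Geometry

**Theorem A.1** (see [4, 7])

1. *A set defined from semialgebraic sets by a first-order formula is semialgebraic.*
2. *From a semialgebraic family of nonempty sets, one can choose a point that depends semialgebraically on the parameter.*
3. *A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function of one variable is piecewise continuous and monotone, with finitely many pieces.*
4. *As $t\to0^+$ or $t\to\infty$, a semialgebraic function is either eventually zero or asymptotic to $ct^q$ with $c\ne0$ and $q$ rational.*

**Theorem A.2** (Schmüdgen [18]) *Let $\mathcal M\subseteq\mathbb R^N$ be a real algebraic set and let $b(z)=R-\|z\|^2$. A polynomial that is positive on $\{z\in\mathcal M:b(z)\ge0\}$ agrees on $\mathcal M$ with $\sigma_0+\sigma_1b$ for some sums of squares of polynomials $\sigma_0,\sigma_1$.*

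**Lemma A.3** (Gouveia and Netzer [10]) *If a set has a lift, then so does its closure.*
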